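# Exact Convex Relaxation for Distance-Geometric Inverse Kinematics with Joint Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse kinematics with symmetric joint limits can be posed as the completion of a low-rank Euclidean distance matrix. Dropping the rank constraint gives a convex problem, but allows the robot to bend into dimensions that do not exist. In this paper, we determine when these dimensions enlarge its reach. The answer depends only on the number $a$ of points fixed by the base and the task. For planar, spherical, and coplanar-axis revolute robots, including tree-like ones, every task that is feasible in some dimension is feasible in dimension $a-1$, and this bound is sharp. In particular, the relaxation is exact in three dimensions for spherical-joint robots of any size with one end-effector direction goal or two position goals. We obtain a polynomial-time algorithm, and show that the workspaces of these robots are convex in squared-distance coordinates. Finally, we prove that local optimization for serial arms has no spurious minima once a linear term is added to the cost and the points are placed in $\mathbb R^a$.

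## I. Introduction

The inverse kinematics (IK) problem asks for a configuration of a robot that places its end-effectors at given goals. Marić et al. [1] describe the links by fixed distances between points, and symmetric joint limits by one-sided distance bounds. All of these constraints are linear in the Gram matrix of the points. The only non-convex requirement is that this matrix have rank at most $K$, the dimension of the workspace. Since semidefinite programming (SDP) solvers tend to return matrices of high rank, the method of [1] keeps the rank constraint and searches locally.

A high-rank answer from a solver does not show that the rank constraint matters. We therefore ask: *can a robot with joint limits use extra dimensions to reach a goal that it could not reach otherwise?* When it cannot, we call the relaxation *exact*.

The answer is governed by the number $a$ of *anchors*, or points with prescribed positions. The base contributes two for planar and spherical robots, and three for revolute robots. A position goal contributes one. A direction goal, which fixes both the position and the axis of a tool, contributes two. Our main contributions are the following:

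1. we prove that the relaxation is exact for all robots with a given type of joints and goals if and only if $a\le K+1$ (Table I);
2. we extend exactness to spherical-joint arms among obstacles centred on the base axis or on the tool axis;
3. we solve all of these problems to accuracy $\eta$ in time polynomial in the input length and $\log(1/\eta)$; and
4. we show that, for serial arms, a small change to the cost of [1] makes every local minimum global and $K$-dimensional.

**Table I.** Exactness for arbitrary numbers of links, link geometries, and symmetric limits.

| Robot | Task | $a$ | Always exact |
|---|---|---|---|
| Planar, $K=2$ | one position goal | 3 | yes |
| | one direction goal, or two position goals | 4 | no |
| Spherical, $K=3$ | one direction goal, or two position goals | 4 | yes |
| | one goal of each kind, or three position goals | 5 | no |
| Revolute, $K=3$ | one position goal | 4 | yes |
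| | one direction goal, or two position goals | 5 | no |

Section II reviews earlier work, and Section III fixes notation. Section IV describes the robots and proves exactness. Section V contains the algorithmic results. Section VI gives examples showing that the bounds are sharp, and Section VII discusses limitations.

## II. Related Work

### A. Inverse Kinematics

Han and Rudolph [2] found a piecewise-convex description of IK for spherical chains without joint limits. Convex formulations for constrained chains were proposed by Blanchini et al. [3], and general robots have been treated by mixed-integer [4] and semidefinite [5] relaxations of the rotation group.

Two works are closest to ours. Marić et al. [6] study planar and spherical chains with symmetric limits. They prove that a nearest-point relaxation is tight when its reference point is sufficiently close to a feasible configuration that is not collinear and has no joint at its limit. In practice, they sample reference points at random. Giamou et al. [7] relax the model of [1] and search iteratively for a linear cost with a low-rank minimizer, without a guarantee of finding one. Our guarantee is global, allows active limits and branching, and uses one explicit cost that does not depend on the goal. To our knowledge, no algorithm polynomial in both the input length and $\log(1/\eta)$ was known even for a serial spherical arm with joint limits and a direction goal.

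### B. Distance Geometry

General rank bounds for SDPs grow as the square root of the number of constraints [8]. Belk and Connelly [9], [10] characterized the graphs whose realizations can always be flattened with all edge lengths preserved. The excluded minors are $K_4$ for the plane, and $K_5$ and $K_{2,2,2}$ for space. Flattening is tied to convexity of the attainable squared distances in [11]. These results do not give Table I: the two-link planar arm with a position goal already has graph $K_4$, and the three-link spherical arm with a direction goal has graph $K_5$. It is essential that joint limits are one-sided.

Pulling vertices apart and studying the resulting equilibrium stress is an idea from rigidity theory [10], [12], put in SDP form by So and Ye [13]. Two classical relatives of our serial case are Sallee's theorem that a closed space curve can be stretched to a planar one [14], and the fact that elastic curves span at most three dimensions [15]. For chains, the nullity of a stress matrix can be bounded row by row, as in zero forcing [16]. That argument stalls at a branch, where one row introduces several unknowns. Our main step, Lemma 1, separates the branches by using the equilibrium configuration itself as a test function.

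Our landscape result uses the principle that rank-deficient local minima of a factorized convex problem are global [17], [18]. Extra dimensions are known to remove spurious minima of the squared-distance cost on complete graphs [19], [20]. The graphs considered here are sparse and carry inequality constraints.

## III. Background

### A. Distance Geometry

Let $V$ be a finite set of vertices, and let $P\in\mathbb R^{V\times N}$ have rows $p_v$. A *mark* is a vector $x\in\mathbb R^V$ whose entries sum to one. It names the point $p(x)=P^{\mathsf T}x$, a fixed affine combination of the vertices. Vertex $v$ itself is named by the unit vector $w_v$. An *edge* $e$ is a pair of marks, and $b_e$ denotes their difference. The squared length of $e$ is

$$s_e(X)=b_e^{\mathsf T}Xb_e,\qquad X=PP^{\mathsf T}.$$

Each edge has a weight $d_e\ge0$, and is either a *bar* or a *strut*.

**Problem 1 (Realization in $\mathbb R^N$).** Find $P\in\mathbb R^{V\times N}$ such that $s_e=d_e^2$ on all bars and $s_e\ge d_e^2$ on all struts.

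**Problem 2 (Relaxation).** Find $X$ in $\mathcal S=\{X\succeq0: X\mathbf 1=0\}$ satisfying the same constraints.

After centring, realizations in $\mathbb R^N$ correspond to solutions of Problem 2 with rank at most $N$. Thus Problem 2 is feasible exactly when a realization exists in some dimension.

### B. Stress Matrices

A *stress matrix* has the form

$$\Omega=\sum_e\omega_e\,b_eb_e^{\mathsf T},\qquad \omega_e\in\mathbb R .$$

It is symmetric and satisfies $\Omega\mathbf 1=0$. If $\Omega P=0$, then $\ker\Omega$ contains $\mathbf 1$ and the columns of $P$, so

$$\dim\operatorname{aff}\{p_v\}\le\dim\ker\Omega-1. \tag{1}$$

## IV. Distance-Geometric Inverse Kinematics

### A. Kinematic Model

The following definition treats planar, spherical, and revolute robots together.

**Definition 1 (Flat-link robot).** The links $0,\dots,n$ form a tree rooted at the base $0$, and link $j\ge 1$ has parent $\pi(j)<j$. The set $V$ consists of $a_0\in\{2,3\}$ base vertices and one vertex $j$ for each moving link. The marks *on link $j$* are those in a subspace $L_j\subseteq\mathbb R^V$, defined as follows.

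- $L_0$ is spanned by the base vertices.
- Joint $j$ consists of one mark (a *pivot*) or two distinct marks (an *axis*) on link $\pi(j)$. Their span is $F_j$, and $L_j=F_j\oplus\mathbb Rw_j$.
- Joint $j$ also has a *reference mark* $u_j\in L_{\pi(j)}\setminus F_j$.

Each link has the shape of a non-degenerate segment or triangle, which determines the distances between its marks. Its bars impose these distances on all pairs among its own vertex (or the base vertices), its joint marks, and the joint and reference marks of its children. The *limit* of joint $j$ is a strut with $b_j=w_j-u_j$ and weight $d_j$. An unlimited joint has $d_j=0$.

The robot is *serial* if $\pi(j)=j-1$ for all $j$. Two families are of particular interest.

*Pivot robots* have $a_0=2$ and only pivots. They are the planar ($K=2$) and spherical ($K=3$) robots of [1]. Take the pivot at one end of the parent link and $u_j$ at the other. If the two links have lengths $l,l'$ and the bend angle is $\theta$, then $s_j=l^2+l'^2+2ll'\cos\theta$. The strut therefore expresses $|\theta|\le\theta^{\rm lim}$.

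*Revolute robots* have $a_0=3$ and only axes. All axes carried by one link lie in a plane, which for serial arms is the coplanarity hypothesis of [1]. Here $s_j=\alpha+\beta\cos\theta$ with $\beta>0$, so the strut expresses a limit that is symmetric about a position where the two links are coplanar. In [1], a link has four coplanar points. Their six distances force the same affine relation in every dimension, so treating one of them as a mark does not change the realizations.

Let $\gamma_j$ be the distance from $p(u_j)$ to the affine hull of the positions of the marks of joint $j$. We call $P$ *regular* if every $\gamma_j$ is positive. Because the link shapes are non-degenerate, $P$ is regular whenever the bar constraints hold with sufficiently small error.

### B. Constraints

A position goal prescribes a target in $\mathbb R^K$ for one mark on a link. A direction goal prescribes targets for two marks on the same link. These marks and the base vertices are the anchors. With $m_p$ position goals and $m_d$ direction goals, their number is

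$$a=a_0+m_p+2m_d .$$

We join each pair of anchors by a *task bar*, whose weight is the distance between their targets.

Any realization in $\mathbb R^K$ can be moved by an isometry so that the anchors lie on their targets. This isometry may be a reflection. That is harmless, since a link of dimension less than $K$ can be carried to its mirror image by a proper rigid motion. Hence, for $K\ge a_0$, the IK problem is solvable exactly when Problem 1 is solvable in $\mathbb R^K$.

### C. Equivalence to Semidefinite Programming

Define the *extension* of the robot as the linear function

$$\sigma(X)=\sum_{j=1}^n s_j(X),$$

where the sum includes the unlimited joints. Our main result is the following.

**Proposition 1 (IK ≡ SDP).** *Consider a flat-link robot and a task with $a$ anchors. If Problem 2 is feasible, then some solution that maximizes $\sigma$ has rank at most $a-1$. In particular, the relaxation is exact whenever $a\le K+1$.*

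The proof rests on the fact that a stress that loads every joint has a small kernel.

**Lemma 1.** *Let $\Omega$ be a stress matrix with $\omega_j\ne0$ for every joint $j$, and let $\Omega P=0$. Suppose that $P$ is regular or that the robot is serial. Then $\Omega$ is injective on*

$$Z=\{f\in\mathbb R^V: g^{\mathsf T}f=0\text{ for every anchor }g\}.$$

*Consequently, $\dim\operatorname{aff}\{p_v\}\le a-1$.*

*Proof.* Let $f\in Z$ and $r=\Omega f$. Note that $f$ vanishes at the base vertices. Fix a joint $j$, let $D$ consist of $j$ and its descendants, and let $\Pi$ be the coordinate projection onto $\mathbb R^D$. Let $\Omega_D$ be the part of $\Omega$ contributed by the bars and limits of the links in $D$, and put

$$M=\mathbb R^D\oplus F_j .$$

By induction down the tree, $L_k\subseteq M$ for all $k\in D$. Hence every edge vector occurring in $\Omega_D$ lies in $M$, except for $b_j=w_j-u_j$. Marks on links outside $D$ are annihilated by $\Pi$. In particular, $\Pi$ annihilates $F_j$ and $u_j$, and $u_j\notin M$.

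*The stress applied to $f$:* Task bars contribute nothing to $\Omega f$, because $f\in Z$. Therefore $\Pi\Omega_Df=\Pi r$. Separating the one term that lies outside $M$ gives

$$\Omega_Df=\Pi r-\omega_j\,(f_j-u_j^{\mathsf T}f)\,u_j+y,\qquad y\in F_j . \tag{2}$$

*A test function:* Suppose that $P$ is regular. Let $c$ be the point of the pivot or axis of joint $j$ that is nearest to $p(u_j)$, and let $\nu=(p(u_j)-c)/\gamma_j$. Define $h\in\mathbb R^V$ by $h_v=\nu^{\mathsf T}(p_v-c)$. Then

$$\Omega h=0,\qquad h\perp F_j,\qquad u_j^{\mathsf T}h=\gamma_j .$$

The contribution of the task bars to $\Omega h$ is a linear combination of anchors. Let $q\in M$ be the part of this combination formed by the anchors of goals attached to links in $D$. Then $\Pi(\Omega_Dh+q)=\Pi\Omega h=0$. Since $\Omega_Dh+q$ lies in $M\oplus\mathbb Ru_j$, we obtain

$$z:=\Omega_Dh+q\in F_j\oplus\mathbb Ru_j\subseteq L_{\pi(j)} . \tag{3}$$

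*Reciprocity:* We have $h^{\mathsf T}\Omega_Df=f^{\mathsf T}\Omega_Dh$ and $f^{\mathsf T}q=0$. Substituting (2) and (3) yields

$$f_j=u_j^{\mathsf T}f+\frac{h^{\mathsf T}\Pi r-z^{\mathsf T}f}{\omega_j\gamma_j}. \tag{4}$$

Both $u_j$ and $z$ are supported on the base vertices and the strict ancestors of $j$. If $r=0$, induction on $j$ now gives $f=0$.

*Serial robots:* Here regularity is unnecessary. Suppose that $r=0$ and that $f$ vanishes at all vertices before $j$. Choose any $h\perp M$ with $u_j^{\mathsf T}h=1$, and consider

$$0=h^{\mathsf T}\Omega f=\sum_e\omega_e(b_e^{\mathsf T}h)(b_e^{\mathsf T}f).$$

The factor $b_e^{\mathsf T}f$ vanishes for task bars and for the edges of links before $j$. The factor $b_e^{\mathsf T}h$ vanishes for all remaining edges except the limit of joint $j$. Thus $\omega_jf_j=0$, and induction again gives $f=0$.

Since $Z$ has codimension at most $a$, we conclude that $\dim\ker\Omega\le a$. The last claim follows from (1). ∎

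To produce such a stress, we take the penalty used in [1] and subtract a small multiple of the extension:

$$\phi(X)=\frac12\sum_{\rm bars}(s_e-d_e^2)^2+\frac12\sum_{\rm struts}\max\{d_e^2-s_e,0\}^2,\qquad \Phi_\varepsilon=\phi-\varepsilon\sigma . \tag{5}$$

The function $\Phi_\varepsilon$ is convex and continuously differentiable in $X$. Its gradient is a stress matrix whose joint coefficients are

$$\omega_j=-\max\{d_j^2-s_j,0\}-\varepsilon\le-\varepsilon . \tag{6}$$

This is where one-sidedness is used: the penalty on a limit can never cancel the term $-\varepsilon$.

The bar vectors span $\mathbf 1^\perp$, because each link joins its new vertex to an earlier mark. Hence $\phi$ grows quadratically with $\operatorname{tr}X$ on $\mathcal S$, while $\sigma\ge 0$ grows at most linearly. It follows that $\Phi_\varepsilon$ attains its minimum on $\mathcal S$, and that there is $R\ge1$ such that, for $X\in\mathcal S$ and $0\le\varepsilon\le1$,

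$$\Phi_\varepsilon(X)\le1\ \Longrightarrow\ \operatorname{tr}X\le R\ \text{ and }\ \sigma(X)\le R . \tag{7}$$

*Proof of Proposition 1.* Let $X_\varepsilon=P_\varepsilon P_\varepsilon^{\mathsf T}$ minimize $\Phi_\varepsilon$ on $\mathcal S$, where $0<\varepsilon\le1$. For every solution $X_0$ of Problem 2,

$$\phi(X_\varepsilon)-\varepsilon\sigma(X_\varepsilon)\le-\varepsilon\sigma(X_0)\le0 .$$

Thus $\sigma(X_\varepsilon)\ge\sigma(X_0)$ and, by (7), $\phi(X_\varepsilon)\le\varepsilon R$. In particular, $P_\varepsilon$ is regular for small $\varepsilon$.

Let $\Omega=\nabla\Phi_\varepsilon(X_\varepsilon)$. Optimality on the cone $\mathcal S$ gives $\Omega\succeq0$ and $\langle\Omega,X_\varepsilon\rangle=0$, and so $\Omega P_\varepsilon=0$. By (6) and Lemma 1, $\operatorname{rank}X_\varepsilon\le a-1$ for small $\varepsilon$.

By (7), the matrices $X_\varepsilon$ have a limit point $X^*$ as $\varepsilon\to0$. It has rank at most $a-1$, and it satisfies $\phi(X^*)=0$ and $\sigma(X^*)\ge\sigma(X_0)$ for every $X_0$. ∎

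No constraint qualification was needed. If the SDP that maximizes $\sigma$ does have Lagrange multipliers, as it does under Slater's condition, they form a stress matrix with $\omega_j\le-1$ that annihilates every maximizer. By Lemma 1, *every* maximizer then has rank at most $a-1$, so a solver's preference for high rank does no harm.

**Corollary 1 (Convex workspace).** *Fix a flat-link robot and $a\le K+1$ anchor marks. The matrices of squared distances between the anchors that the robot can attain in $\mathbb R^K$ form a convex set.*

*Proof.* Consider the convex set of $X\in\mathcal S$ that satisfy the link bars and the limits. Its linear image in the anchor distances is convex and contains every attainable matrix. Conversely, each point of the image describes $a$ points, which fit in $\mathbb R^K$. It therefore defines a task for which Problem 2 is feasible, and Proposition 1 shows that it is attained in $\mathbb R^K$. ∎

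For example, the reachable positions and directions of the tool of a spherical-joint arm form a convex set in four coordinates: the squared distances from the two base points to the two tool points.

### D. Obstacle Avoidance

As in [1], a spherical obstacle is modelled by struts from its centre to finitely many marks on the robot. Consider a serial pivot arm with vertices $-1,0,1,\dots,n$, where $n\ge2$. Link $j$ joins $j-1$ to $j$, and $u_j=w_{j-2}$. A direction goal fixes vertices $n-1$ and $n$, so $a=4$. A centre on the base axis is a mark on link $0$, and a centre on the tool axis is a mark on link $n$.

**Proposition 2 (Axial obstacles).** *For such an arm, the relaxation remains exact in $\mathbb R^3$ with any number of spherical obstacles, provided that all centres lie on the base axis or all lie on the tool axis.*

*Proof.* Reversing the numbering exchanges the two cases, so assume the first. Add the obstacle struts to $\phi$, but not to $\sigma$. Let $\Omega$ be any stress matrix with all joint coefficients nonzero. For $1\le i\le n-2$, no task bar involves vertex $i$. The only edge that involves both $i$ and a vertex beyond $i+1$ is the limit of joint $i+2$. Hence

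$$(\Omega f)_i=-\omega_{i+2}f_{i+2}+\sum_{k\le i+1}\Omega_{ik}f_k . \tag{8}$$

It follows that $\Omega$ is injective on $Z'=\{f: f_{-1}=f_0=f_1=f_2=0\}$, which has codimension four. The proof of Proposition 1 applies with this fact in place of Lemma 1. ∎

A position goal becomes a direction goal if we append a virtual link, in any direction, at an unlimited joint. For position goals, the centres may therefore lie on any one line through the goal. In particular, a single obstacle may be placed anywhere.

## V. Algorithm

Both results of this section hold in the setting of Proposition 1, and also in that of Proposition 2 with $a=4$.

### A. Convex Optimization

Assume that the marks and the squared edge weights are rational, with total encoding length $\ell$. Let $0<\eta<1$ be a tolerance.

**Algorithm 1 (Inverse Kinematics).**

1. Choose $R$, $\varepsilon$, and $\delta$ as in the proof below.
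2. Find $X\in\mathcal S$ whose value exceeds the minimum of $\Phi_\varepsilon$ on $\mathcal S\cap\{\operatorname{tr}X\le R\}$ by at most $\delta$.
3. If $\Phi_\varepsilon(X)>\delta$, report that the task is infeasible.
4. Otherwise, keep the $a-1$ largest eigenvalues of $X$ and return a factor $P$ of the resulting matrix.

**Proposition 3 (Polynomial time).** *Algorithm 1 runs in time polynomial in $\ell$ and $\log(1/\eta)$. It either reports correctly that no realization exists in any dimension, or returns points in $\mathbb R^{a-1}$ that satisfy every squared-distance constraint to within $\eta$.*

*Proof.* *Parameters:* The least eigenvalue of $\sum_{\rm bars}b_eb_e^{\mathsf T}$ on $\mathbf 1^\perp$ is at least $2^{-\operatorname{poly}(\ell)}$, so (7) holds with $R=2^{\operatorname{poly}(\ell)}$. Each $\gamma_j$ is either the length of a bar or an altitude of a triangle of bars. By Heron's formula, there is $\tau_0=2^{-\operatorname{poly}(\ell)}$ such that errors of at most $\tau_0$ in the squared bar lengths imply $\gamma_j\ge\tau_0$ for all $j$. Put

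$$\tau=\min\{\tau_0,\eta/2\},\qquad\varepsilon=\tau^2/(4R),$$

and require $\delta\le\tau^2/4$. A second bound on $\delta$ is imposed below.

Step 2 minimizes an explicit convex, piecewise-quadratic function on a truncated semidefinite cone. The ellipsoid method does this in time polynomial in the encoding length and $\log(1/\delta)$ [21].

*Infeasibility:* A solution of Problem 2 has $\Phi_\varepsilon\le0$ and lies in the truncated cone by (7). Hence a report in Step 3 is correct.

*Spectral gap:* Suppose that $\Phi_\varepsilon(X)\le\delta$, and let $X^*$ minimize $\Phi_\varepsilon$ on $\mathcal S$. By (7), $X^*$ lies in the truncated cone, and both $X$ and $X^*$ satisfy $\phi\le\delta+\varepsilon R\le\tau^2/2$. All of their constraint errors are therefore at most $\tau$. The matrix $\Omega=\nabla\Phi_\varepsilon(X^*)$ is positive semidefinite and satisfies $\Omega X^*=0$. Its coefficients are at most $2$ in absolute value.

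Apply (4) at $X^*$. The vectors $u_j$, $h$, and $z$ have norm at most $2^{\operatorname{poly}(\ell)}$, and $|\omega_j|\gamma_j\ge\varepsilon\tau_0$. Thus, for $f\in Z$,

$$|f_j|\le B\Big(\max_{i<j}|f_i|+\|\Omega f\|\Big),\qquad B=2^{\operatorname{poly}(\ell)}/\varepsilon\ge1,$$

where the maximum includes the base vertices. With obstacles, (8) gives the same inequality on $Z'$. By induction,

$$\|f\|\le C\,\|\Omega f\|,\qquad C=n^{2}B^n,$$

on a subspace of codimension at most $a$. Hence at most $a$ eigenvalues of $\Omega$ are smaller than $1/C$, and one of them belongs to the eigenvector $\mathbf 1$.

*Rounding:* Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $X$. The trace of $X$ on any subspace of dimension at most $a-1$ is at most $\lambda_1+\dots+\lambda_{a-1}$. Using convexity, $X\mathbf 1=0$, and the spectral gap, we obtain

$$\delta\ge\Phi_\varepsilon(X)-\Phi_\varepsilon(X^*)\ge\langle\Omega,X\rangle\ge\frac1C\sum_{i\ge a}\lambda_i .$$

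Step 4 therefore changes each $s_e$ by at most $C\delta\|b_e\|^2$. Choose $\delta$ so that this is at most $\eta/4$ for all $e$. The bound $C$ does not depend on $\delta$, and $\log C$ is polynomial in $\ell$ and $\log(1/\eta)$, so $\log(1/\delta)$ is also polynomial. Computing the eigendecomposition and the factor to polynomially many bits adds an error of at most $\eta/4$. The total error is at most $\tau+\eta/2\le\eta$. ∎

### B. Local Optimization

The method of [1] minimizes $\phi(PP^{\mathsf T})$ over matrices with $K$ columns. When $a=K+1$, we add one column and use $\Phi_\varepsilon$ instead. The extra dimension provides an escape from bad configurations, yet no critical point makes use of it.

**Proposition 4 (No spurious minima).** *Let $N\ge a$ and $0<\varepsilon\le1$. Let $P\in\mathbb R^{V\times N}$ be a critical point of $\Phi_\varepsilon(PP^{\mathsf T})$, and suppose that the robot is serial or that $P$ is regular.*

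1. *The points of $P$ span an affine space of dimension at most $a-1$.*
2. *Either $P$ is a global minimizer, or the cost decreases quadratically along some line through $P$. If the task is feasible, every global minimizer has $\phi\le\varepsilon R$.*

*Moreover, for a serial robot, every connected component of every sublevel set of the unmodified cost $\phi(PP^{\mathsf T})$ on $\mathbb R^{V\times N}$ contains a global minimizer.*

*Proof.* The gradient with respect to $P$ is $2\Omega P$, where $\Omega=\nabla\Phi_\varepsilon(PP^{\mathsf T})$. Part 1 follows from (6) and Lemma 1, or from (8) when there are obstacles.

If $\Omega\succeq0$, convexity gives $\Phi_\varepsilon(X)\ge\Phi_\varepsilon(PP^{\mathsf T})+\langle\Omega,X\rangle\ge\Phi_\varepsilon(PP^{\mathsf T})$ for every $X\succeq0$. Otherwise, choose $f$ with $f^{\mathsf T}\Omega f<0$. By Part 1, some unit vector $\nu\in\mathbb R^N$ is orthogonal to all differences $p_u-p_v$. Replacing $P$ by $P+tf\nu^{\mathsf T}$ increases each $s_e$ by exactly $t^2(b_e^{\mathsf T}f)^2$, so the cost changes by $t^2f^{\mathsf T}\Omega f+o(t^2)$. For a feasible task, the minimum is at most zero by Proposition 1, and (7) gives $\phi\le\varepsilon R$.

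For the last claim, we may restrict to centred matrices. A sublevel set $\{\phi\le c\}$ is then compact and semialgebraic, so it has finitely many components. Given a component $S$, choose a compact neighbourhood $U$ of $S$ that meets no other component. Then $\phi>c$ on the boundary of $U$. For small $\varepsilon$, the minimum of $\Phi_\varepsilon$ on $U$ is attained in the interior, and is global by Part 2. A limit point as $\varepsilon\to0$ is a global minimizer of $\phi$ in $U$, and therefore lies in $S$. ∎

## VI. Examples

### A. Tasks with More Anchors

**Proposition 5 (Sharpness).** *Fix either pivot robots or revolute robots, and fix $m_p$, $m_d$, and $K\ge a_0$. If $a\ge K+2$, there is an instance with targets in $\mathbb R^K$ that has a realization in $\mathbb R^{K+1}$ but none in $\mathbb R^K$.*

*Proof.* In both constructions, every vertex except one hub $v$ is an anchor, and we place the anchors on their targets. The hub is joined to certain anchors $c_i$ by bars of squared length $\|c_i\|^2+1$, so that

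$$\|v\|^2-2c_i^{\mathsf T}v=1\quad\text{for all }i . \tag{9}$$

If the affine hull of the $c_i$ is a linear subspace $U$, then (9) says that $v\perp U$ and $\|v\|=1$.

*Pivot robots:* Let $m=m_p+m_d$, so that $K\le m+m_d$. Write $\mathbb R^K=U\oplus U^\perp$ with $\dim U=\min\{K,m\}$, and choose $c_0,\dots,c_m$ with affine hull $U$. If $U^\perp\neq0$, choose nonzero vectors $y_0,\dots,y_{m_d}$ that span $U^\perp$ and sum to zero.

The base runs from $c_0+y_0$ to $c_0$, and the first link from $c_0$ to $v$. Further links run from $v$ to each of $c_1,\dots,c_m$. For $1\le i\le m_d$, a final link from $c_i$ to $c_i+y_i$ carries a direction goal. The other $m_p$ branches end in position goals. Limit the bend at $c_0,\dots,c_{m_d}$ to $\pi/2$, and leave the other joints unlimited.

The limits say that $y_i^{\mathsf T}v\le0$ for all $i$, which forces $v\perp U^\perp$. If $U^\perp=0$, we instead take arbitrary nonzero $y_i$ and impose no limits. In either case, the solutions are exactly the unit vectors orthogonal to $\mathbb R^K$.

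*Revolute robots:* Choose $a-1\ge K+1$ distinct points $c_i$ with affine hull $\mathbb R^K$. The base axis is $c_0c_1$, and the third base vertex lies anywhere off this axis. The first link is the triangle $c_0c_1v$. For a position goal $c_i$, hinge the triangle $c_0vc_i$ on $c_0v$. For a direction goal $(c_i,c_k)$, do the same, and then hinge $vc_ic_k$ on $vc_i$. Use each point other than $c_0,c_1$ in exactly one goal, and impose no limits. By (9), the solutions are again the unit vectors orthogonal to $\mathbb R^K$. ∎

Propositions 1 and 5 together establish Table I.

### B. An Obstacle off the Axes

Let $y_0,y_1,y_2$ be horizontal unit vectors in $\mathbb R^3$ that sum to zero, and let $c_\pm=(0,0,\pm1)$. Consider the arm with vertices

$$c_-+y_0,\quad c_-,\quad v,\quad c_+,\quad c_++y_1,$$

in which only $v$ is free and both links at $v$ have length $\sqrt2$. Limit the bends at $c_\pm$ to $\pi/2$, and place an obstacle of radius $\sqrt2$ at $y_2$. The constraints say that $\|v\|=1$, $v_3=0$, and $y_i^{\mathsf T}v\le0$ for all $i$. They are solvable in $\mathbb R^4$ but not in $\mathbb R^3$. Thus Proposition 2 can fail for a single obstacle that lies on neither axis.

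### C. A Spurious Minimum in Three Dimensions

Use the same two middle links, with end vertices $(1,-2,-1)$ and $(1,2,1)$ and no obstacle. Take the limits at $c_\pm$ to require squared distance at least $5+2t$ from $v$ to each end vertex. In $\mathbb R^3$, the solutions are the points $v=(x_1,x_2,0)$ of the unit circle with

$$x_1+2|x_2|\le1-t .$$

For $t=0$, the solution $(1,0,0)$ is isolated. Among centred configurations, its orbit under $\mathrm O(3)$ has a compact neighbourhood $U$ containing no other solution, so $\phi>0$ on the boundary of $U$. For small $t>0$, the minimum of $\phi$ on $U$ is still attained in the interior, but is now positive. The task remains feasible, with $v=(-1,0,0)$.

With this $t$ fixed, $\Phi_\varepsilon$ has a non-global local minimum in $U$ for all small $\varepsilon\ge0$. Hence the condition $N\ge a$ in Proposition 4 cannot be weakened to $N\ge a-1$.

## VII. Conclusion

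We have shown that the dimension needed by a flat-link robot with symmetric joint limits is bounded by its task, regardless of its size. With at most $K+1$ anchors, the rank constraint does not affect feasibility. The workspace is then convex in squared distances, and a single convex program solves IK to any accuracy.

### A. Limitations

Our results are theoretical, and we report no numerical experiments. The accuracy $\delta$ required by the proof of Proposition 3 has polynomial bit length, but is far smaller than floating-point precision for long arms. Limits must be one-sided distance bounds, the roll of spherical joints is unrestricted, and self-collision is not modelled.

The planar pose goals and revolute direction goals in the experiments of [1] have $a=K+2$. For these tasks, without obstacles, Proposition 1 shows that the relaxation needs at most one extra dimension, and Proposition 5 shows that it sometimes needs that one.

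### B. Future Work

Inexactness of the relaxation does not imply computational hardness. The first case left open is a planar serial arm with symmetric limits and a pose goal. We do not know whether it can be solved in time polynomial in the input length and $\log(1/\eta)$.
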